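# The Strength of Iterated Intersection Cuts for Mixed Integer Conic Quadratic Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Andersen and Jensen gave a closed form formula for the split cuts of a translated Lorentz cone. For every such cone with rational data of full row rank and a fractional apex, we determine how many rounds of split cuts are needed to close a fixed positive fraction of the integrality gap for all objectives. The answer is always one, two or infinity. It is infinity exactly when, after the lineality space is factored out, there are at least three integer variables and at least one continuous variable. In particular, *every* cone of this kind has infinite split rank. We also give a sharp extension to lattice cuts. Finally, with $p\ge2$ integer variables and a continuous epigraph variable, a single cut from a lattice-free polyhedron with at most $p+1$ facets closes a fraction $1/(16p^4)$ of the gap. For general Lorentz cones, $2^{p-1}$ facets give no guarantee that is independent of the data.

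## 1 Introduction

We consider the sets

$$Q:=\{x\in\mathbb R^n: Ax-d\in L^m\},\qquad Q_I:=\{x\in Q: x_j\in\mathbb Z\text{ for }j\in I\},$$

where $L^m=\{y\in\mathbb R^m:y_m\ge\|(y_1,\dots,y_{m-1})\|\}$ is the Lorentz cone. **Throughout, $A$ and $d$ are rational, $A$ has rank $m$, and the apex is fractional**, meaning that no point of $Q_I$ solves $Ax=d$.

Andersen and Jensen [1] showed that one inequality, the conic quadratic intersection cut, describes the convex hull of any split disjunction on $Q$. Modaresi, Kılınç and Vielma [15] independently found the formula for cones with a continuous epigraph variable. Related formulas are known for ellipsoids [8] and for two-term disjunctions [14]. These results describe one cut at a time. We ask how much all the cuts achieve together, and how much further rounds can add.

For a closed convex set $C$, the *$t$-dimensional lattice closure* of Dash, Günlük and Morán [9] is

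$$\mathcal C_t(C):=\bigcap_\Pi\overline{\operatorname{conv}}\{x\in C:\Pi x\in\mathbb Z^t\},$$

where $\Pi$ ranges over the integer $t\times n$ matrices that vanish outside the columns in $I$. The operator $\mathcal C_1$ is the split closure, and $\mathcal C_t$ implies all $t$-branch split cuts. Thus $\mathcal C_1(Q)$ is obtained by adding all the cuts of [1]. The iterate $\mathcal C_1^k(Q)$ is at least as strong as any scheme that applies those cuts to conic relaxations for $k$ rounds.

We measure strength in the manner of Goemans [11]. For $Q_I\subseteq C\subseteq Q$ and $c\in\operatorname{int}L^m$ put

$$\operatorname{gap}(C,c):=\frac{\inf\{c^T(Ax-d):x\in C\}}{\min\{c^T(Ax-d):x\in Q_I\}},\qquad \sigma(C):=\inf_{c\in\operatorname{int}L^m}\operatorname{gap}(C,c).$$

The continuous optimum is zero, so $\operatorname{gap}(C,c)$ is the fraction of the integrality gap that $C$ closes. We call $\sigma(C)$ the *strength* of $C$.

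In the linear setting, with $\mathbb R^m_+$ in place of $L^m$, one round always has positive strength. To see this, order the coordinates so that $c_1\le\dots\le c_m$. Let $j$ be the first index for which the face spanned by $e_1,\dots,e_j$ contains a mixed integer point. The optimum is then $O(c_j)$. The preceding face lies in the interior of a split, whose cut gives the bound $\Omega(c_j)$. There are finitely many faces, so the constants do not depend on $c$.

Lorentz cones behave differently. Let $p$ be $m$ minus the rank of the continuous columns of $A$. When $A$ is square, $p=|I|$. Let $k^*$ be the least $k$ with $\sigma(\mathcal C_1^k(Q))>0$. Our main result, Theorem 5.6, determines $k^*$ for every instance.

- (One round). We have $k^*=1$ if $p=1$, or if $p=m\ge2$ and there is no *hidden ray*. A hidden ray is a rational extreme ray that contains no mixed integer point, although its tangent hyperplane does.
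- (Two rounds). We have $k^*=2$ if $p=2<m$, or if $p=m\ge 2$ and there is a hidden ray.
- (No finite number of rounds). If $3\le p<m$, then $\sigma(\mathcal C_1^k(Q))=0$ for all $k$. In particular, the split rank is infinite.

For example, consider $x_0\ge\|(x_1-\frac12,x_2,x_3)\|$ with $x_1,x_2,x_3$ integer. For every $k$ there is an objective for which $k$ rounds close less than one percent of the gap. If $x_3$ is deleted, or if $x_0$ is also required to be integer, two rounds have positive strength.

We also determine how much stronger cuts can help.

- (Lattice cuts). Let $2\le p<m$, and apply $\mathcal C_{t_1},\dots,\mathcal C_{t_k}$ in this order, with $1\le t_i\le p-1$. The result has positive strength if and only if $t_i=p-1$ for some $i\ge2$. Thus $\mathcal C_{p-1}(\mathcal C_1(Q))$ always has positive strength, while for $p\ge3$ the set $\mathcal C_1(\mathcal C_{p-1}(Q))$ never does.
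- (Lattice-free polyhedra). Let $p\ge2$. If the continuous columns of $A$ span a nonzero point of $L^m$, then one round of cuts from polyhedra with at most $p+1$ facets has strength at least $1/(16p^4)$, whereas $p$ facets give strength zero. Without this condition, the strength for $2^{p-1}$ facets has no positive lower bound in terms of $p$.

The closest earlier results concern polyhedra. Cook, Kannan and Schrijver [7] found an instance with infinite split rank. The phenomenon was characterized in [5, 10], and an instance with infinite rank for lattice closures appears in [9]. Basu, Bonami, Cornuéjols and Margot [4] showed that one round of split cuts can be arbitrarily weak as the instance varies. Our lower bound holds for each fixed instance with $3\le p<m$, and it excludes even approximation, in any number of rounds.

Averkov, Basu and Paat [2] proved that $2^{p-1}+1$ facets are necessary and sufficient for a data-independent approximation of corner polyhedra. With $p+1$ facets, their factor is exponential in $p$ and proportional to the denominator of the apex. Sect. 6 shows that their exponential lower bound on the number of facets persists for the cones of [1] and disappears for epigraph cones.

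Sect. 2 moves the problem to $\mathbb R^m$. Sect. 3 proves a lemma on lattices, which gives the lower bound in Sect. 4. Sect. 5 contains the matching positive results and the classification, and Sect. 6 treats lattice-free polyhedra.

## 2 Reduction to the Lorentz cone

Write $L:=L^m$. Let $\Gamma$ be the set of $\delta\in\mathbb R^m$ for which $A^T\delta$ is integral and vanishes outside $I$. This is a rational lattice of rank $p$. Let the rows of $\Delta\in\mathbb Q^{p\times m}$ be a basis of $\Gamma$, so that $\ker\Delta$ is the span of the continuous columns of $A$. Define

$$f:=\Delta d,\qquad z(y):=f+\Delta y,\qquad L_I:=\{y\in L:z(y)\in\mathbb Z^p\}.$$

For closed convex $C\subseteq\mathbb R^m$ define

$$\mathcal C_t(C):=\bigcap_{\Pi\in\mathbb Z^{t\times p}}\overline{\operatorname{conv}}\{y\in C:\Pi z(y)\in\mathbb Z^t\},\qquad \mathcal C_0(C):=C.$$

The following routine lemma is proved in the appendix.

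**Lemma 2.1** *The map $x\mapsto Ax-d$ sends $Q_I$ onto $L_I$, and taking preimages under this map commutes with $\mathcal C_t$. Moreover, $\mathcal C_1$ is the split closure.*

From now on we work in $\mathbb R^m$. The apex is fractional, so $f\notin\mathbb Z^p$. We fix a positive integer $s$ with $sf\in\mathbb Z^p$. Translating $z$ by an integer vector, or multiplying it by a unimodular matrix, changes neither $L_I$ nor the closures.

The open cone $\Delta(\operatorname{int}L)$ contains arbitrarily large balls, so $L_I$ meets $\operatorname{int}L$. Since $L_I$ is closed and $0\notin L_I$, each $c\in\operatorname{int}L$ attains a positive minimum on $L_I$.

Write $y\preceq y'$ if $y'-y\in L$. As in [7], our lower bounds exhibit a point that survives each round.

**Lemma 2.2** *(i) If $\Pi z(y)$ is integral, then $y+L$ is the closed convex hull of the points $y'\in y+L$ with $\Pi z(y')$ integral.*

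*(ii) Let $y^-+L\subseteq C$. Suppose that for every $\Pi\in\mathbb Z^{t\times p}$ there is a point $y_\Pi$ with $y^-\preceq y_\Pi\preceq y^+$ and $\Pi z(y_\Pi)\in\mathbb Z^t$. Then $y^++L\subseteq\mathcal C_t(C)$.*

*Proof.* For rational $h\in L$ there is an integer $N\ge1$ with $N\Delta h$ integral, and $y+h$ lies between $y$ and $y+Nh$. Rational points are dense in $L$, which gives (i). Part (ii) follows because $y^++L\subseteq y_\Pi+L\subseteq C$. $\square$

Besides Minkowski's convex body theorem, we use three published results. The *width* of a set along $\pi$ is the length of the range of $\pi^Tz$ on that set.

**Theorem 2.3** *(i) (Flatness theorem, see [13].) There is $\omega=\omega(p)\ge1$ such that every nonempty bounded convex set without integer points in $\mathbb R^j$, $1\le j\le p$, has width at most $\omega$ along some primitive integer vector.*

*(ii) (Banaszczyk [3].) An ellipsoid in $\mathbb R^j$ without interior integer points has width at most $j$ along some primitive integer vector.*

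*(iii) (Håstad [12].) Let $\Lambda$ be a lattice of full rank in a Euclidean space of dimension at most $j$, with dual $\Lambda^*$, and let $\tau_j:=6j^2+1$. Then every point $x$ satisfies*

$$\operatorname{dist}(x,\Lambda)\le\tau_j\sup_{0\ne\delta\in\Lambda^*}\operatorname{dist}(\delta^Tx,\mathbb Z)/\|\delta\|.$$

## 3 Finding a point near the origin

Call a lattice $\Lambda\subseteq\mathbb R^\ell$ of full rank *admissible* if $|u_1\cdots u_\ell|\ge1$ for all nonzero $u\in\Lambda$. Such lattices exist for every $\ell$: take the ring of integers of a totally real number field of degree $\ell$ under its real embeddings (see [6]). Diagonal maps of determinant one preserve admissibility.

An admissible lattice has no nonzero point near the origin. The next lemma shows that adding any lattice line produces such a point, in a small ball tangent to the hyperplane $u_1=0$ and not too close to that hyperplane. The bound is uniform in the lattice and in the line.

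**Lemma 3.1** *For all $\ell\ge1$ and $D\ge1$ there is $\kappa\ge1$ with the following property. Let $\Lambda\subseteq\mathbb R^\ell$ be admissible with determinant at most $D$, let $0\neq g\in\Lambda$, and let $0<r\le\frac12$. Then some $u\in\Lambda+\mathbb Rg$ satisfies*

$$\|u\|^2\le ru_1\qquad\text{and}\qquad u_1\ge r^\kappa .$$

*Proof.* If $\ell=1$, take $u=r$. Otherwise put $\tau:=\tau_\ell$, $B:=2\sqrt\ell D$, $R_0:=1$ and

$$R_{i+1}:=16\tau B^{2\ell}R_i^{2\ell^2}/r .$$

Let $E_i$ be the span of the vectors in $\Lambda^*\cap g^\perp$ of length at most $R_i$. The spaces $E_0\subseteq\dots\subseteq E_\ell$ have dimension less than $\ell$, so $E_i=E_{i+1}$ for some $i<\ell$. Fix this $i$, and choose a basis $\delta^1,\dots,\delta^j\in\Lambda^*$ of $E_i$ whose vectors have length at most $R_i$.

Consider the points $x$ with $|x^T\delta^a|<1$ for all $a$, and whose component in $E_i^\perp$ lies in a fixed centered cube of side $4DR_i^\ell$. They form a symmetric convex set of volume at least $2^jR_i^{-j}(4DR_i^\ell)^{\ell-j}>2^\ell D$. By Minkowski's theorem it contains a nonzero $\lambda\in\Lambda$. The numbers $\lambda^T\delta^a$ are integers, so they vanish. Hence $\lambda\perp E_i$ and $\|\lambda\|\le BR_i^\ell$. By admissibility we may choose the sign of $\lambda$ so that

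$$\vartheta:=\lambda_1/\|\lambda\|\ge\|\lambda\|^{-\ell}\ge B^{-\ell}R_i^{-\ell^2}.$$

Now let $x:=r\vartheta\lambda/(4\|\lambda\|)$, so that $\|x\|=r\vartheta/4$ and $x_1=r\vartheta^2/4$. The projection of $\Lambda$ onto $g^\perp$ is a lattice with dual $\Lambda^*\cap g^\perp$. Every vector of this dual of length at most $R_{i+1}$ lies in $E_i$ and is therefore orthogonal to $x$. Theorem 2.3(iii) gives a point $u\in\Lambda+\mathbb Rg$ with

$$\|u-x\|\le\tau/R_{i+1}\le r\vartheta^2/16 .$$

Thus $u_1\ge3r\vartheta^2/16$ and $\|u\|\le5r\vartheta/16$, which gives $\|u\|^2\le ru_1$.

We also have $u_1\ge1/R_{i+1}\ge1/R_\ell$. The number $R_\ell$ is a power of $16\tau B^{2\ell}/r$ whose exponent depends only on $\ell$. Since $r\le\frac12$, it is at most $r^{-\kappa}$ for a suitable $\kappa=\kappa(\ell,D)$. $\square$

## 4 The lower bound

In this section we assume $2\le p<m$ and put $\ell:=p-1$. All constants, including those in $O(\cdot)$, depend only on the instance.

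We use automorphisms of $L$ to view the instance in coordinates where one integer variable is almost continuous. The other integer variables will form an admissible lattice, and the cone will project almost onto the halfspace $u_1\ge0$. Lemma 3.1 then shows that each round leaves a point close to the apex.

Choose $y^0\in L_I\cap\operatorname{int}L$ and a nonzero vector in $\ker\Delta$. Since $\Delta y^0=z(y^0)-f\ne0$, these vectors span a plane $H$. Translate $z$ so that $z(y^0)=0$. After a unimodular transformation we then have

$$f=(f_1,0,\dots,0)\text{ with }f_1\notin\mathbb Z,\qquad\Delta(H)=\mathbb Re_1 .$$

Write $z=(z_1,\bar z)$. As $H$ meets $\operatorname{int}L$, there are real linear coordinates $(a,a',w)\in\mathbb R\times\mathbb R\times\mathbb R^{m-2}$ with

$$L=\{aa'\ge\|w\|^2,\ a,a'\ge0\},\qquad H=\{w=0\}.$$

Let $\alpha$ and $\alpha'$ be the coefficients of $a$ and $a'$ in $z_1$. They are not both zero, and by symmetry we assume $\alpha\ne0$.

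Fix a matrix $M$ for which $M\mathbb Z^\ell$ is admissible, and put $\xi=(\xi_1,\xi'):=M\bar z$. This is a surjective linear function of $w$. Rotate $w=(w_1,w')$ so that the first axis points along the component of $\nabla\xi_1$ orthogonal to $\nabla\xi_2,\dots,\nabla\xi_\ell$. After scaling all coordinates by a common positive factor, we have

$$\xi_1=w_1+\beta^T\xi',\qquad \xi'=Gw', \tag{1}$$

for a vector $\beta$ and a matrix $G$ of full row rank. If $\ell=1$, then $\xi'$, $\beta$ and $G$ are absent.

For small $\eta>0$ put $b:=\eta^{1/\ell}$ and

$$\theta:=\tfrac12\Big(\eta ba+\frac{a'}{\eta b}\Big),\qquad\psi:=\tfrac12\Big(\eta ba-\frac{a'}{\eta b}\Big).$$

Our new coordinates are

$$X:=\frac\eta b(\theta+w_1),\qquad Y:=\frac{\theta-w_1}{\eta b},\qquad S:=\frac\psi b,\qquad W:=\frac{w'}b .$$

Since $\theta^2-\psi^2=aa'$, we have

$$L=\{XY\ge S^2+\|W\|^2,\ X,Y\ge0\}.$$

Let $v$ be the point with $(X,Y,S,W)=(1,1,0,0)$. Our objective is $X+Y$.

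Put $u=(u_1,u'):=(\eta\xi_1/b,\ \xi'/b)$. This diagonal map has determinant $\eta/b^\ell=1$. Hence $\bar z\in\mathbb Z^\ell$ if and only if $u$ lies in a certain admissible lattice $\Lambda$ of determinant $|\det M|$. By (1),

$$u_1=\tfrac12(X-\eta^2Y)+\eta\beta^Tu',\qquad u'=GW. \tag{2}$$

Increasing $S$ by one leaves $\bar z$ unchanged and changes $z_1$ by $\alpha/\eta-\alpha'\eta b^2$. For small $\eta$ this gives the following:

$$\text{a change of }O(\eta)\text{ in }S\text{ gives }z_1\text{ any prescribed value modulo }1. \tag{3}$$

We first show that the mixed integer optimum stays away from zero.

**Lemma 4.1** *There is $c_0>0$, independent of $\eta\in(0,1)$, such that $X+Y\ge c_0$ on $L_I$.*

*Proof.* On $L$ we have $\|W\|\le X+Y$, so $\|u\|=O(X+Y)$ by (2). Consider a point of $L_I$ where $X+Y$ is less than a sufficiently small constant. Then $u\in\Lambda$ and $\|u\|<1$, so $u=0$. By (1) we get $w_1=0$, and hence $\theta=\eta bY$. It follows that

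$$a\le2\theta/(\eta b)=2Y,\qquad a'\le2\eta b\theta\le2Y,\qquad\|w\|\le2Y.$$

Therefore $|z_1-f_1|=O(Y)$. For small $Y$ this contradicts $z_1\in\mathbb Z$ and $f_1\notin\mathbb Z$. $\square$

Let $\kappa$ be given by Lemma 3.1 for $D=\max\{1,|\det M|\}$, and put $\nu:=2\kappa+1$.

**Lemma 4.2** *There is $\bar\varepsilon\in(0,\frac12)$ with the following property. Let $0<\varepsilon\le\bar\varepsilon$ and $\eta\le\varepsilon^\nu$. Let $\Pi$ be an integer matrix with $p$ columns and $\ker\Pi\not\subseteq\mathbb Re_1$. Then there is a point $y$ with $\Pi z(y)$ integral and $\varepsilon^\nu v\preceq y\preceq\varepsilon v$.*

*Proof.* Choose an integer vector $h=(h_1,\bar h)\in\ker\Pi$ with $\bar h\ne0$, and let $g\in\Lambda$ correspond to $\bar h$. Lemma 3.1 with $r=\varepsilon^2$ gives $\mu\in\mathbb R$ and $u\in\Lambda+\mu g$ with

$$\|u\|^2\le\varepsilon^2u_1,\qquad u_1\ge\varepsilon^{2\kappa}.$$

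In particular $\|u\|\le\varepsilon^2$ and $\eta\le\varepsilon^\nu\le\varepsilon u_1$.

Let $G^+$ be a fixed right inverse of $G$, and put

$$Y:=\varepsilon/2,\qquad W:=G^+u',\qquad X:=2u_1+\eta^2Y-2\eta\beta^Tu' .$$

By (2), these values give $\bar z\in\mathbb Z^\ell+\mu\bar h$ for every $S$. By (3) we can choose $S=O(\eta)$ so that $z_1\in\mathbb Z+\mu h_1$. The resulting point $y$ has $z(y)\in\mathbb Z^p+\mu h$, so $\Pi z(y)$ is integral.

We have $X=2u_1+O(\varepsilon u_1)$ and $S^2+\|W\|^2=O(\varepsilon^2u_1)$. If $\bar\varepsilon$ is small enough, then

$$X-\varepsilon^\nu\ge u_1,\qquad Y-\varepsilon^\nu\ge\varepsilon/4,\qquad S^2+\|W\|^2\le\varepsilon u_1/4 .$$

This proves $\varepsilon^\nu v\preceq y$. Likewise $\varepsilon-X\ge\varepsilon/2$, $\varepsilon-Y=\varepsilon/2$ and $S^2+\|W\|^2\le\varepsilon^2/4$, which proves $y\preceq\varepsilon v$. $\square$

**Theorem 4.3** *Suppose $2\le p<m$. Let $C_1:=\mathcal C_{p-1}(L)$ and $C_{k+1}:=\mathcal C_{p-2}(C_k)$. There is a constant $K>1$, depending on the instance, with the following property. For every sufficiently large $N$ there is an integer vector $c\in\operatorname{int}L$ with $\|c\|_\infty\le N$ and*

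$$\operatorname{gap}(C_k,c)\le K\,N^{-1/K^k}\qquad\text{for all }k\ge1 .$$

*In particular, $\sigma(C_k)=0$ for all $k$.*

*Proof.* Put $\eta:=N^{-1/9}$ and $\varepsilon_j:=\eta^{1/\nu^j}$. Suppose first that $\varepsilon_k\le\bar\varepsilon$. We claim that $\varepsilon_jv+L\subseteq C_j$ for $j=1,\dots,k$.

For $j=1$ we apply Lemma 2.2(ii) with $y^-=0$ and $y^+=\varepsilon_1v$. A matrix $\Pi$ with $p-1$ rows has a nonzero kernel. If this kernel is $\mathbb Re_1$, then $\Pi f=0$ and we take $y_\Pi=0$. Otherwise Lemma 4.2 supplies $y_\Pi$.

For $j\ge2$ every matrix with $p-2$ rows has a kernel of dimension at least two, so Lemma 4.2 always applies. Since $\varepsilon_j^\nu=\varepsilon_{j-1}\ge\eta$, Lemma 2.2(ii) with $y^-=\varepsilon_{j-1}v$ and $y^+=\varepsilon_jv$ proves the claim.

By Lemma 4.1, the set $C_k$ closes at most a fraction $2\varepsilon_k/c_0$ of the gap for $X+Y$. If instead $\varepsilon_k>\bar\varepsilon$, the fraction is at most $1<\varepsilon_k/\bar\varepsilon$. In both cases it is $O(\varepsilon_k)$.

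It remains to round the objective. Since $\eta\le b\le1$, the coefficients of $X+Y$ as a function of $y$ are $O(\eta^{-4})$. On $L$ we have $\theta\le(X+Y)/\eta$, and therefore $\|y\|=O(\eta^{-3})(X+Y)$. Let $c$ be obtained by rounding the coefficients of $\eta^{-4}(X+Y)$ to integers. For large $N$ we have $\|c\|_\infty\le\eta^{-9}=N$ and

$$\tfrac12(X+Y)\le\eta^4c^Ty\le\tfrac32(X+Y)\qquad\text{on }L .$$

Hence $c\in\operatorname{int}L$ and $\operatorname{gap}(C_k,c)=O(\varepsilon_k)=O(N^{-1/(9\nu^k)})$. Any sufficiently large $K\ge9\nu$ works. $\square$

Thus, on each instance with $3\le p<m$, closing a fixed fraction of the gap for all integer objectives of size at most $N$ takes $\Omega(\log\log N)$ rounds of split cuts.

## 5 When two rounds suffice

For $y\in L$ let $U(y):=\{h:y\pm h\in L\}$. This is the Macbeath region of $y$, translated to the origin. It is compact, convex and symmetric. Every $h\in U(y)$ satisfies

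$$\|h\|\le\tfrac12(\|y+h\|+\|y-h\|)\le2y_m. \tag{4}$$

The next lemma is all we need to know about the first round.

**Lemma 5.1** *Let $y\in\mathcal C_1(L)$, and let $\pi\in\mathbb Z^p$ satisfy $\pi^Tf\notin\mathbb Z$. Then $\pi^T\Delta h\ge1/s$ for some $h\in U(y)$.*

*Proof.* The points $y\in L$ for which such an $h$ exists form a convex set, which is closed by (4). It contains every $y\in L$ with $\pi^Tz(y)\in\mathbb Z$, since then $|\pi^T\Delta y|\ge1/s$ and we can take $h=\pm y$. $\square$

The next proof follows a chain of flat directions through the apex, an idea also used in [2].

**Proposition 5.2** *If $p\ge2$, then $\sigma(\mathcal C_{p-1}(\mathcal C_1(L)))\ge1/(sp\omega)$.*

*Proof.* Scale $c\in\operatorname{int}L$ so that its minimum on $L_I$ is one. We construct vectors $\pi^1,\pi^2,\dots$ that form part of a basis of $\mathbb Z^p$.

Suppose $\pi^1,\dots,\pi^{j-1}$ have been chosen, each having an integer scalar product with $f$. Then $j\le p$, because $f\notin\mathbb Z^p$. Let

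$$V_j:=\{y:(\pi^i)^T\Delta y=0\text{ for }i<j\}.$$

The bounded convex set $\{z(y):y\in L\cap V_j,\ c^Ty<1\}$ contains $f$ and no integer point. In suitable unimodular coordinates, its first $j-1$ coordinates are fixed integers. Theorem 2.3(i), applied to the remaining coordinates, gives the next basis vector $\pi^j$ with

$$|(\pi^j)^T\Delta y|\le\omega\,c^Ty\qquad\text{for all }y\in L\cap V_j . \tag{5}$$

Stop at the first $j$ with $(\pi^j)^Tf\notin\mathbb Z$.

Let $y\in\mathcal C_1(L)$ have $(\pi^i)^Tz(y)\in\mathbb Z$ for all $i<j$. Since $j-1\le p-1$, it suffices to prove $c^Ty\ge1/(sp\omega)$. Suppose this fails. For $i=1,\dots,j-1$ in turn, (5) shows that the integer $(\pi^i)^T\Delta y$ is zero. Hence $y\in V_j$.

Define a seminorm on $\mathbb R^p$ by $|\pi|_y:=\max\{\pi^T\Delta h:h\in U(y)\}$. For $i\le j$ and $h\in U(y)\cap V_i$, applying (5) to $y+h$ and $y-h$ gives

$$(\pi^i)^T\Delta h\le\omega c^Ty<1/(sp).$$

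By the minimax theorem, the maximum of the left hand side over $U(y)\cap V_i$ equals the infimum of $|\cdot|_y$ over $\pi^i+\operatorname{span}(\pi^1,\dots,\pi^{i-1})$. This affine space therefore contains a vector $\tilde\pi^i$ with $|\tilde\pi^i|_y<1/(sp)$.

Subtract integer multiples of $\pi^{j-1},\dots,\pi^1$ from $\pi^j$, in this order, to obtain an integer vector

$$\pi=\tilde\pi^j+\sum_{i<j}\mu_i\tilde\pi^i\qquad\text{with }|\mu_i|\le\tfrac12 .$$

Then $|\pi|_y<1/s$ and $\pi^Tf\notin\mathbb Z$, contradicting Lemma 5.1. $\square$

We turn to the pure integer case $p=m\ge2$. Let $J:=\operatorname{diag}(-1,\dots,-1,1)$. The tangent hyperplane of $L$ along an extreme ray $\mathbb R_+g$ is $(Jg)^\perp$.

**Definition 5.3** A rational extreme ray of $L$ is *hidden* if it contains no point of $L_I$, while its tangent hyperplane contains a point $y$ with $z(y)\in\mathbb Z^m$.

**Proposition 5.4** *Suppose $p=m\ge2$. Then $\sigma(\mathcal C_1^2(L))>0$. If there is no hidden ray, then $\sigma(\mathcal C_1(L))>0$.*

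*Proof.* Let $\Lambda:=\Delta^{-1}\mathbb Z^m$, so that $\Lambda^*=\Delta^T\mathbb Z^m$. The points with $z(y)$ integral form a coset of $\Lambda$ inside $\frac1s\Lambda$. By rationality there is an integer $D\ge1$ with

$$DJ\Lambda^*\subseteq\Lambda,\qquad Dh^TJh\in\mathbb Z\ \text{ for all }h\in\tfrac1s\Lambda . \tag{6}$$

Let $c\in\operatorname{int}L$. After scaling $c$, we can change coordinates by an automorphism of $L$ that preserves the form $y^TJy$, so that $c^Ty=y_m$. This preserves (6) with the same $D$, as well as (4) and Lemma 5.1. Let $\gamma$ be the minimum of $y_m$ on $L_I$.

*Case 1: $\gamma\le\omega\sqrt D$.* Let $y\in\mathcal C_1(L)$. By Lemma 5.1 and (4), every integer $\pi$ with $\pi^Tf\notin\mathbb Z$ satisfies $2y_m\|\Delta^T\pi\|\ge1/s$. Theorem 2.3(iii), applied to $\Delta^{-1}f$, gives a point $h$ with $z(h)\in\mathbb Z^m$ and $\|h\|\le\tau_msy_m$.

If $\|h\|\ge D^{-1/2}$, then $y_m\ge\gamma/(\tau_ms\omega D)$. Otherwise (6) forces $h^TJh=0$, so $h\in L$ or $-h\in L$. The vector $z((1-s)h)=(1-s)z(h)+sf$ is integral, so $h$ or $(1-s)h$ belongs to $L_I$. Hence $\gamma\le s\|h\|\le\tau_ms^2y_m$.

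*Case 2: $\gamma>\omega\sqrt D$.* As in (5), there is a primitive $\pi$ such that $\delta:=\Delta^T\pi$ satisfies

$$|\delta^Ty|\le\omega y_m/\gamma\qquad\text{on }L. \tag{7}$$

If $\pi^Tf\notin\mathbb Z$, this gives $y_m\ge\gamma/(s\omega)$ on $\mathcal C_1(L)$.

Suppose instead that $\pi^Tf\in\mathbb Z$. By (7) we have $\|\delta\|\le\omega/\gamma$. The integer $\delta^T(DJ\delta)$ thus has absolute value less than one, so it is zero. After a change of sign, $\delta\in\partial L$. The lattice vector $g:=DJ\delta$ spans the extreme ray $F:=L\cap\delta^\perp$, and $g_m\le D\omega/\gamma<\gamma$.

If $z$ were integral somewhere on the line $\mathbb Rg$, it would be integral somewhere on the segment $[0,g]$, contradicting the definition of $\gamma$. Since $\pi$ is primitive and $\pi^Tf\in\mathbb Z$, the hyperplane $\delta^\perp$ does contain a point where $z$ is integral. Hence $F$ is hidden. This is the only situation in which we use a second round.

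The rational line $f+\mathbb R\Delta g$ has no integer point, so some integer vector $\pi'$ has $\pi'^T\Delta g=0$ and $\pi'^Tf\notin\mathbb Z$. For $y\in F$ we have $U(y)\subseteq\mathbb Rg$, and Lemma 5.1 gives $F\cap\mathcal C_1(L)=\emptyset$. Every $y\in\mathcal C_1(L)$ with $\pi^Tz(y)\in\mathbb Z$ therefore has $\delta^Ty\ge1$. By (7), $y_m\ge\gamma/\omega$ on $\mathcal C_1^2(L)$.

None of the factors obtained depends on $c$. $\square$

**Proposition 5.5** *If $p=m\ge2$ and there is a hidden ray $F$, then $\sigma(\mathcal C_1(L))=0$.*

*Proof.* Write the tangent hyperplane along $F$ as $\delta^\perp$, where $\delta=\Delta^T\pi\in L$ and $\pi$ is primitive. Then $\pi^Tf\in\mathbb Z$. Choose coordinates $(a,a',w)$ such that $L=\{aa'\ge\|w\|^2,\ a,a'\ge0\}$ and $\delta^Ty=a'$. Since $F$ is hidden, $a'\ge1$ on $L_I$.

Let $P$ be the convex hull of $0$ and a basis of the lattice $\Delta^{-1}\mathbb Z^m\cap\delta^\perp$. For a large constant $R$ and every $\eta\in(0,1)$, the point $y^1:=(R/\eta,\eta,0)$ satisfies $y^1\pm P\subseteq L$.

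If $\pi'\in\mathbb Z^m$ is a multiple of $\pi$, then $\pi'^Tz(0)\in\mathbb Z$. Otherwise $\pi'^Tz$ varies by at least one on $y^1+P$, so it takes an integer value there. In both cases it is integral at a point $y$ with $0\preceq y\preceq2y^1$. Lemma 2.2(ii) gives $2y^1\in\mathcal C_1(L)$. For the objective $a'+\eta^2a$, the fraction of the gap closed is at most $2(R+1)\eta$. $\square$

We can now state the classification.

**Theorem 5.6** *Let $A$ and $d$ be rational, let $A$ have rank $m$, and let the apex be fractional.*

*(i) If $p=1$, then $k^*=1$. If $p=2<m$, then $k^*=2$.*

*(ii) If $p=m\ge2$, then $k^*=2$ if there is a hidden ray, and $k^*=1$ otherwise.*

*(iii) If $3\le p<m$, then $k^*=\infty$, and $\mathcal C_1^k(Q)\ne\overline{\operatorname{conv}}\,Q_I$ for every $k$.*

*(iv) Let $2\le p<m$ and $1\le t_1,\dots,t_k\le p-1$. Then $\mathcal C_{t_k}(\cdots\mathcal C_{t_1}(Q)\cdots)$ has positive strength if and only if $t_i=p-1$ for some $i\ge2$.*

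*Proof.* The closures preserve inclusion, and $\mathcal C_{t+1}(C)\subseteq\mathcal C_t(C)\subseteq C$. If $t_i=p-1$ for some $i\ge2$, the image of the set in (iv) lies in $\mathcal C_{p-1}(\mathcal C_1(L))$, and Proposition 5.2 applies. Otherwise it contains the set $C_k$ of Theorem 4.3. This proves (iv).

Taking all $t_i=1$ gives (iii) and the case $p=2$ of (i), because the mixed integer hull has strength one. For $p=1$ we have $\mathcal C_1(L)=\overline{\operatorname{conv}}\,L_I$. Part (ii) combines Propositions 5.4 and 5.5. $\square$

For $p=2$ and for $p=m$, our lower bounds on the strength depend on the data. We make no claim about the exact split rank in these cases.

## 6 Intersection cuts from lattice-free polyhedra

A full-dimensional polyhedron $B\subseteq\mathbb R^p$ is *lattice-free* if it has no interior integer point. Its intersection cut is

$$L(B):=\overline{\operatorname{conv}}\{y\in L:z(y)\notin\operatorname{int}B\}.$$

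Let $\mathcal F_i$ be the intersection of the sets $L(B)$ over all lattice-free $B$ with at most $i$ facets.

**Corollary 6.1** *If $2\le p<m$, then $\sigma(\mathcal F_p)=0$.*

*Proof.* A lattice-free $B$ with at most $p$ facets is unbounded. It therefore lies in a lattice-free cylinder along some integer vector $h$ (see [2, Proposition 6 and Theorem 7]). Its interior misses $\mathbb Z^p+\mathbb Rh$, which has the form $\{z:\Pi z\in\mathbb Z^{p-1}\}$. Hence $\mathcal F_p\supseteq\mathcal C_{p-1}(L)$, and Theorem 4.3 applies. $\square$

For cones with a continuous epigraph variable, one more facet gives a guarantee that does not depend on the data.

**Theorem 6.2** *Suppose the span of the continuous columns of $A$ contains a nonzero point of $L$. For every $c\in\operatorname{int}L$ there is a lattice-free $B$ with at most $p+1$ facets such that $\operatorname{gap}(L(B),c)\ge1/(16p^4)$.*

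*Proof.* Scale $c$ so that its minimum on $L_I$ is one, and put $\varepsilon:=1/(16p^4)$. Since $\ker\Delta$ meets $\{y\in L:c^Ty=1\}$, the image of this set under $z$ is a full-dimensional ellipsoid $E$ containing $f$. For $0<\mu\le1$ we have

$$f+\mu(E-f)=\{z(y):y\in L,\ c^Ty\le\mu\}.$$

Hence $E$ has no interior integer point, and $E':=f+\varepsilon(E-f)$ has no integer point at all. It suffices to find $B$ with $E'\subseteq\operatorname{int}B$.

Use the scalar product in which $E$ is a unit ball. Let $o$ and $o'$ be the centers of $E$ and $E'$. Expanding gives

$$(\|z-o'\|^2-\varepsilon^2)-\varepsilon(\|z-o\|^2-1)=(1-\varepsilon)\big(\|z-f\|^2+\varepsilon(1-\|o-f\|^2)\big)\ge0 .$$

Minimizing over an affine subspace $V$ that meets $E'$, we obtain

$$\operatorname{radius}(E'\cap V)\le\sqrt\varepsilon\,\operatorname{radius}(E\cap V). \tag{8}$$

We now choose affine functions $\zeta_1,\zeta_2,\dots$ with integer coefficients, whose linear parts extend to a basis of $\mathbb Z^p$. Let $V_j:=\{\zeta_1=\dots=\zeta_{j-1}=0\}$. By Theorem 2.3(ii) and (8), we can choose $\zeta_j$ so that its range $T_j$ on $E'\cap V_j$ has length at most $p\sqrt\varepsilon=1/(4p)$. By adding an integer and possibly changing the sign, we place the midpoint of $T_j$ in $[-\frac12,0]$. If $0\in T_j$ we continue. Otherwise $T_j$ consists of negative numbers, and we stop and put $k:=j$. As $E'$ has no integer point, $k\le p$.

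Let $\varphi_j(z)$ be the value of $\zeta_j$ at the orthogonal projection of $z$ onto $V_j$. Then

$$\varphi_j=\zeta_j+\sum_{i<j}\mu_{ji}\zeta_i .$$

Adding an integer combination of earlier functions to $\zeta_j$ does not change it on $V_j$, so we may assume $0\le\mu_{ji}<1$. The gradients of the $\varphi_j$ are pairwise orthogonal, and $V_j=\{\varphi_1=\dots=\varphi_{j-1}=0\}$. Also $\varphi_j(o')\le0$, since this is the midpoint of $T_j$.

Let $j\le k$, and let $z\in E'$ satisfy $\zeta_i(z)\ge0$ for all $i<j$. Then $\varphi_i(z)\ge\zeta_i(z)\ge0\ge\varphi_i(o')$ for $i<j$. Projecting $z$ onto $V_j$ replaces these orthogonal coordinates by zero, so it does not increase the distance to $o'$. Hence $\varphi_j(z)\in T_j$. The same argument for $i<j$ gives $\zeta_i(z)\le\varphi_i(z)\le1/(4p)$. Consequently

$$-\tfrac34\le\varphi_j(z)-\tfrac{p-1}{4p}\le\zeta_j(z)\le\varphi_j(z).$$

In particular $\zeta_j(z)>-1$, and for $j=k$ also $\zeta_k(z)<0$.

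Thus $E'$ misses each of the $k+1$ polyhedra

$$\{\zeta_1,\dots,\zeta_{j-1}\ge0,\ \zeta_j\le-1\}\quad(j=1,\dots,k),\qquad\{\zeta_1,\dots,\zeta_k\ge0\},$$

which together cover $\mathbb Z^p$. Strictly separate each of them from $E'$ by a hyperplane. The resulting halfspaces containing $E'$ define $B$. $\square$

The hypothesis of Theorem 6.2 cannot be dropped for $p\ge3$. The following is a conic counterpart of the linear lower bound in [2], based on the classical midpoint argument for counting facets.

**Example 6.3** Let $p\ge2$ and let $N\ge2$ be an integer. Choose a rational $\rho$ with

$$\max\{\tfrac12\sqrt{p-2},\tfrac14\sqrt{p-1}\}<\rho<\tfrac12\sqrt{p-1}.$$

Consider the cone

$$\|(x_0,x_1-\tfrac12,\dots,x_{p-1}-\tfrac12)\|\le\rho(1+Nx_p),$$

where $z=(x_1,\dots,x_p)$ is integer and $x_0$ is continuous. Every mixed integer point has $x_p\ge1$, so $y_m\ge\rho(N+1)$ on $L_I$. We show that $\sigma(\mathcal F_{2^{p-1}})\le4/(N+1)$.

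Let $Z:=\{z(y):y\in L,\ y_m\le2\rho\}$. Suppose $Z\subseteq\operatorname{int}B$ for a lattice-free $B$ with at most $2^{p-1}$ facets. Each $q\in\{0,1\}^{p-1}\times\{0\}$ lies on or beyond some facet hyperplane of $B$. The midpoint of two distinct such points lies in $Z$, so no facet serves two of them. Hence every facet serves some $q$.

The point $q+(e_p-q)/N$ lies in $Z$, so $e_p$ satisfies the inequality of that facet strictly. This holds for all facets, giving the contradiction $e_p\in\operatorname{int}B$.

Every cut $L(B)$ defining $\mathcal F_{2^{p-1}}$ therefore contains a point $y$ with $y_m\le2\rho$. By Lemma 2.2(i) it also contains a translate of $L$, so it contains $y+L$. Since $y\preceq4\rho e_m$, we get $4\rho e_m\in\mathcal F_{2^{p-1}}$, which proves the bound.

## 7 Appendix: Proof of the reduction

**Proof of Lemma 2.1.** Let $\Pi\in\mathbb Z^{t\times n}$ vanish outside $I$. The group $\mathcal G:=\{Ax:\Pi x\in\mathbb Z^t\}$ is the sum of a rational subspace and a finitely generated group of rational vectors. It is therefore closed, and it is determined by the vectors $\delta$ that are integer valued on it. These are the $\delta$ for which $A^T\delta$ is an integer combination of the rows of $\Pi$.

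Such vectors form a sublattice of $\Gamma$ of rank at most $t$, generated by the rows of $\Pi'\Delta$ for some $\Pi'\in\mathbb Z^{t\times p}$. Hence

$$\mathcal G-d=\{y:\Pi'z(y)\in\mathbb Z^t\}.$$

Every $\Pi'$ arises in this way, from $\Pi=\Pi'\Delta A$. If the rows of $\Pi$ are the unit vectors indexed by $I$, the sublattice is all of $\Gamma$. This shows that $Q_I$ is mapped onto $L_I$.

The set $\{x:Ax-d\in C,\ \Pi x\in\mathbb Z^t\}$ is invariant under the integer vectors in $\ker A$, and these span $\ker A$. Its closed convex hull is therefore the preimage of the closed convex hull of its image. Intersecting over $\Pi$ proves the second assertion.

Finally, $\mathcal C_1(C)$ clearly lies in the split closure. Conversely, suppose $c^Ty\ge\gamma$ holds for all $y\in C$ with $\pi^Tz(y)\in\mathbb Z$. The convex set $\{y\in C:c^Ty<\gamma\}$ misses every hyperplane $\pi^Tz(y)=\pi_0$ with $\pi_0\in\mathbb Z$. It thus lies strictly between two consecutive ones, so $c^Ty\ge\gamma$ is valid for the corresponding split disjunction. $\square$
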